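# Sharp Damping Thresholds in Tikhonov-Regularized Second-Order Primal-Dual Dynamics for Bilinear Saddle Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large an irregular viscous damping $\alpha(t)$ may be in the Tikhonov-regularized primal-dual system of Zhang and Zhang, for convex functions with Lipschitz gradients. Let $\theta$, $\beta$ and $\epsilon$ be the extrapolation, time-scaling and regularization parameters. We assume that $\epsilon$ decreases to zero with index $r\in[0,1/\theta)$, that $t^2\beta\epsilon$ increases to infinity, that $\beta$ obeys the usual growth bound, and that $\liminf t\alpha(t)>1+1/\theta$. The ratio $\kappa=\limsup\alpha/(\theta t\beta\epsilon)$ then has three sharp thresholds: $4$ for strong convergence to the minimum-norm saddle point in Hilbert spaces, $4+2\theta r$ for convergence of the primal-dual gap in Hilbert spaces, and $4+4\theta r$ for both properties in finite dimensions. Below a threshold, no condition on $\dot\alpha$ is needed. Above it, we construct a damping, a problem and a trajectory along which the corresponding quantity tends to infinity. For $\kappa<+\infty$, we also show that the right-hand side of the known condition $\alpha+t\dot\alpha\le t\beta\epsilon$ can be multiplied by any constant below $2$, while no constant above $2$ works for all such coefficients in Hilbert spaces.

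## 1 Introduction

Damped second-order systems are standard models of accelerated optimization methods. For the minimization of a convex function $f$, Su et al. [1] related Nesterov's method to the damping $\alpha/t$. Attouch et al. [2] added a vanishing Tikhonov term in order to select the minimum-norm minimizer. These models have the form
$$\ddot x+\alpha(t)\dot x+\nabla f(x)+\epsilon(t)x=0 .$$
When $\epsilon$ is nonincreasing, their mechanical energy is nonincreasing for every nonnegative damping. Zhu et al. [3] studied a primal-dual version for linear constraints.

We consider the bilinear saddle point problem
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \mathcal L(x,y):=f(x)+\langle Kx,y\rangle-g(y).\tag{1}$$
Zeng et al. [4] obtained accelerated rates for (1) with damping $\alpha/t$, and He et al. [5] allowed general coefficients. He and Fang [6] proved convergence of the trajectories for damping $\alpha/t$ in finite dimensions. Tikhonov terms were used by Sun et al. [7] with slowly vanishing power damping. Li and Xiao [8] proved minimum-norm convergence for a Hessian-damped system with viscous damping $\alpha/t$.

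The closest work is that of Zhang and Zhang [9], who combined a general damping with regularization:
$$\begin{cases}\ddot x+\alpha(t)\dot x+\beta(t)\big(\nabla f(x)+K^*(y+\theta t\dot y)+\epsilon(t)x\big)=0,\\ \ddot y+\alpha(t)\dot y+\beta(t)\big(\nabla g(y)-K(x+\theta t\dot x)+\epsilon(t)y\big)=0.\end{cases}\tag{GTRD}$$
All their convergence results require
$$t\alpha(t)\ge1+1/\theta,\tag{K1}$$
$$(2\theta-1)\beta(t)+\theta t\dot\beta(t)\le0,\tag{K2}$$
$$\alpha(t)+t\dot\alpha(t)\le t\beta(t)\epsilon(t).\tag{K3}$$
Condition (K3) limits how quickly friction may be added. Since friction removes mechanical energy, one might expect (K3) to be an artifact of the proof. We show that it cannot be dropped, and we find how far it can be relaxed. The size and the growth of the damping are measured by
$$\kappa:=\limsup_{t\to+\infty}\frac{\alpha(t)}{\theta t\beta(t)\epsilon(t)},\qquad \Lambda:=\limsup_{t\to+\infty}\frac{\alpha(t)+t\dot\alpha(t)}{t\beta(t)\epsilon(t)}.$$

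Our contributions are the following. Items 1–3 use Assumption 2.2 below, which asks for more regularity of $\beta$ and $\epsilon$ than [9] does; in particular, $-t\dot\epsilon/\epsilon\to r\in[0,1/\theta)$. They concern dampings with $\liminf t\alpha(t)>1+1/\theta$ and $\kappa<+\infty$.

1. For each fixed $(\theta,\beta,\epsilon)$, we find the exact thresholds for replacing (K3) by a bound on the size of the damping.

   | Guarantee for all problems, dampings and initial data | Holds if | Fails if |
   |---|---|---|
   | Minimum-norm convergence in Hilbert spaces | $\kappa<4$ | $\kappa>4$ |
   | The gap tends to zero in Hilbert spaces | $\kappa<4+2\theta r$ | $\kappa>4+2\theta r$ |
   | Either property in finite dimensions | $\kappa<4+4\theta r$ | $\kappa>4+4\theta r$ |

2. The divergence is polynomial. For $\kappa>4$, the worst-case growth exponent of the trajectory in Hilbert spaces is $(\kappa-4)/(4\theta)$. Each damping in these examples lies between two dampings for which all trajectories converge.

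3. Condition (K3) can also be replaced by $\Lambda<2$. In Hilbert spaces, no larger constant works for all power laws $\beta$ and $\epsilon$.

4. For power laws with $\int t\beta\epsilon\,dt<+\infty$, $t^2\beta\to+\infty$ and (K2), the gap can grow faster than any prescribed power of $t$. This happens in finite dimensions, under (K1), with $t\alpha(t)$ periodic in $\log t$.

Instability caused by friction is a classical theme for gyroscopic systems [10], and the extrapolated coupling in (GTRD) contains a gyroscopic force. Our examples prescribe a curve and then recover the problem by smooth convex interpolation [11, 12], a strategy used for the heavy-ball method in [13]. The new ingredient is Lemma 5.1, in which rapidly rotating coordinates make an approximate curve exactly interpolable.

Section 2 fixes the setting. Section 3 proves the energy estimates, and Section 4 proves strong convergence. Section 5 constructs the examples, and Section 6 concludes.

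## 2 Preliminaries and Well-Posedness

### 2.1 Assumptions and Logarithmic Time

**Assumption 2.1.** The spaces $\mathcal X,\mathcal Y$ are real Hilbert spaces, and $K$ is bounded and linear. The functions $f,g$ are convex with Lipschitz gradients. The saddle point set $\Omega$ of (1) is nonempty.

**Assumption 2.2.** We have $\theta,t_0>0$. The functions $\beta,\epsilon$ are positive and $C^1$ on $[t_0,+\infty)$, and (K2) holds. The function $t^2\beta\epsilon$ is nondecreasing and tends to $+\infty$. The function $\epsilon$ is nonincreasing and tends to zero, with
$$-t\dot\epsilon(t)/\epsilon(t)\to r\in[0,1/\theta).$$

This covers $\beta=t^b$, $\epsilon=ct^{-r}$ with $0<r<b+2\le1/\theta$. For large $t_0$, it also covers the logarithmic schedules of [9, Remark 4.1]. We call a positive continuous damping *admissible* if $\liminf t\alpha(t)>1+1/\theta$ and $\kappa<+\infty$.

In phase space, (GTRD) is globally Lipschitz in the state, locally uniformly in time. Cauchy data at any time therefore determine a unique $C^2$ solution on all of $[t_0,+\infty)$.

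Let $z^*=(x^*,y^*)=\operatorname{Proj}_\Omega0$. For $z=(x,y)$, put
$$G(z)=\mathcal L(x,y^*)-\mathcal L(x^*,y),\qquad Sz=(K^*y,-Kx).$$
The gap $G$ is convex and nonnegative, and $\|\nabla G\|^2\le2LG$, where $L$ is a Lipschitz constant of $\nabla G$. The operator $S$ is skew. Saddle points are the solutions of $\nabla G(z)+S(z-z^*)=0$. Pairing this equation with $z-z^*$ shows that
$$\Omega=\{z:\ G(z)=0,\ S(z-z^*)=0\}.\tag{2}$$

From now on we use the time $s=\theta^{-1}\log t$, and a prime denotes $d/ds$. Set
$$B=\theta^2t^2\beta,\qquad q=B\epsilon,\qquad m=\theta t\alpha-\theta-1,\qquad \mu=m/q,\qquad \eta=\theta r.$$
With $u=z-z^*$ and $w=u+u'$, the system becomes
$$\frac{w'}{q}+\mu u'+z+\frac{\nabla G(z)+Sw}{\epsilon}=0.\tag{3}$$
Under Assumption 2.2, an admissible damping has $\limsup\mu=\kappa$. There are also constants $c_0,m_0>0$ such that, on some interval $[s_0,+\infty)$,
$$0\le B'\le B,\qquad 0\le q'\le q,\qquad m\ge m_0,\qquad -\epsilon'/\epsilon\le1-c_0.\tag{4}$$
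The letters $c,C$ denote positive constants that may change from line to line.

### 2.2 Auxiliary Results

**Lemma 2.1** ([11, Theorem 2.4]). *Let $\mathcal H$ be a Hilbert space and $L>0$. Suppose that a family $(z_i,\xi_i,F_i)\in\mathcal H\times\mathcal H\times\mathbb R$ satisfies*
$$F_j-F_i-\langle\xi_i,z_j-z_i\rangle\ge\tfrac1{2L}\|\xi_i-\xi_j\|^2\quad\text{for all }i,j.$$
*Then there is a convex $F:\mathcal H\to\mathbb R$ with $L$-Lipschitz gradient such that $F(z_i)=F_i$ and $\nabla F(z_i)=\xi_i$.*

The index set is arbitrary. If $z_i=z_j$, the inequalities force the two triples to coincide.

**Lemma 2.2.** *Let Assumption 2.1 hold in finite dimensions, and put $\Psi(z)=G(z)+\|S(z-z^*)\|$. For each $\delta>0$ there is $C_\delta$ such that*
$$\operatorname{dist}(z,\Omega)\le\delta(1+\|z-z^*\|)+C_\delta\Psi(z)\quad\text{for all }z.$$

*Proof.* Otherwise there are points $z_n=z^*+u_n$ with
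$$\|u_n\|\ge\operatorname{dist}(z_n,\Omega)>\delta(1+\|u_n\|)+n\Psi(z_n).$$
A cluster point of $(z_n)$ would lie in $\Omega$ by (2), which is impossible. So we may assume that $\|u_n\|\to+\infty$ and $u_n/\|u_n\|\to d$. For $a\ge0$ and large $n$, convexity gives $\Psi(z^*+au_n/\|u_n\|)\le a/n$. Hence $z^*+ad\in\Omega$ for all $a\ge0$. Thus $\operatorname{dist}(z_n,\Omega)=o(\|u_n\|)$, a contradiction. ∎

## 3 Asymptotic Estimates

Throughout Sections 3 and 4, Assumptions 2.1 and 2.2 hold, $\alpha$ is admissible, and $z$ is any trajectory of (GTRD). Define
$$\mathcal E=\frac{G(z)}\epsilon+\frac{\|u\|^2}2+\frac{\|w\|^2}{2q},\qquad \mathcal V=\mathcal E+\langle z^*,u\rangle,\qquad M(s)=1+\max_{[s_0,s]}\mathcal E .$$
Then $\frac12\mathcal E-C\le\mathcal V\le\frac32\mathcal E+C$. The function $\mathcal V$ is a shifted and rescaled form of the energy in [9], with the term containing $\alpha$ removed.

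**Lemma 3.1.** *For $s\ge s_0$,*
$$\mathcal V'\le-c_0\frac G\epsilon-\|u\|^2-\langle z^*,u\rangle-\mu\|u'\|^2-\mu\langle u,u'\rangle.\tag{5}$$

*Proof.* By (3) and $\langle Sw,w\rangle=0$,
$$\mathcal V'=-\frac{\epsilon'}{\epsilon}\frac G\epsilon-\Big\langle\frac{\nabla G}\epsilon+z,u\Big\rangle-\mu\langle u',u+u'\rangle-\frac{q'}{2q^2}\|w\|^2 .$$
Now use (4) and $\langle\nabla G,u\rangle\ge G$. ∎

**Theorem 3.1.** *Under Assumptions 2.1 and 2.2, let $\alpha$ be admissible and $\lambda>\max\{0,\kappa/4-1\}$. Then $\mathcal E=O(e^{2\lambda s})$. In particular,*
$$\|z(t)\|=O(t^{\lambda/\theta}),\qquad G(z(t))=O\big(\epsilon(t)t^{2\lambda/\theta}\big).$$

*Proof.* The last two terms of (5) add up to at most $\mu\|u\|^2/4$. So for some $\lambda_1<\lambda$ and all large $s$,
$$\mathcal V'\le\lambda_1\|u\|^2+\|z^*\|\|u\|\le2\lambda\mathcal V+C.$$
Gronwall's inequality gives the claim. ∎

The next proof uses an integrating factor, as in [6, Lemma 3.2].

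**Lemma 3.2.** *We have $\|Su\|=o(\sqrt M)$.*

*Proof.* Write $\mathcal A\phi(s)=\int_{s_0}^se^{\tau-s}\phi(\tau)\,d\tau$. Since $M\ge1$ is nondecreasing, $\mathcal A$ preserves the bounds $O(M)$ and $o(\sqrt M)$. From $(e^sSu)'=e^sSw$ and (3),
$$Su=O(e^{-s})-\mathcal A\big(\nabla G+\epsilon z+w'/B+\epsilon\mu u'\big).$$
Both $\|\nabla G\|\le\sqrt{2L\epsilon M}$ and $\epsilon\|z\|$ are $o(\sqrt M)$. Integration by parts and (4) give
$$\|\mathcal A(w'/B)\|\le Ce^{-s}+\|w\|/B+\mathcal A(\|w\|/B)=o(\sqrt M),$$
because $\|w\|/B\le\epsilon\sqrt{2M/q}$.

Finally, (5) implies $\frac12\mu\|u'\|^2\le-\mathcal V'+CM$. Integrating by parts gives $\mathcal A(\mu\|u'\|^2)=O(M)$. By the Cauchy–Schwarz inequality,
$$\|\mathcal A(\epsilon\mu u')\|^2\le\mathcal A(\epsilon^2\mu)\,\mathcal A(\mu\|u'\|^2)=o(M).\qquad∎$$

## 4 Strong Convergence of Trajectories

**Theorem 4.1.** *Under Assumptions 2.1 and 2.2, let $\alpha$ be admissible. Suppose that either*

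*(a) $\kappa<4$, or*

*(b) $\alpha\in C^1$ and $\limsup\mu'<2$, which holds in particular if $\Lambda<2$.*

*Then every trajectory converges strongly to $z^*$, and $G(z(t))=o(\epsilon(t))$.*

*Proof.* The assertion about $\Lambda$ follows from $\mu'\le m'/q=(\alpha+t\dot\alpha)/(t\beta\epsilon)$.

Put $\mathcal E_1=\mathcal E$ in case (a) and $\mathcal E_1=\mathcal E+\mu\|u\|^2/2$ in case (b). Let $\mathcal V_1=\mathcal E_1+\langle z^*,u\rangle$. In case (a), eventually $\mu\le4(1-\delta)^2$ for some $\delta\in(0,1)$, so
$$\mu|\langle u,u'\rangle|\le(1-\delta)\big(\|u\|^2+\mu\|u'\|^2\big).$$
In case (b), the added term replaces $-\mu\langle u,u'\rangle$ in (5) by $\mu'\|u\|^2/2$. In both cases $\mu$ is bounded and
$$\frac{\|w\|^2}{2q}\le\frac{\|u\|^2}q+\frac{\mu\|u'\|^2}{m_0}.$$
Hence, for some $c\in(0,1)$ and all large $s$,
$$\mathcal V_1'\le-c\,\mathcal E_1-\langle z^*,u\rangle=-c\,\mathcal V_1-(1-c)\langle z^*,u\rangle.\tag{6}$$
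Young's inequality gives $\mathcal V_1'\le-\frac c3\mathcal V_1+C$, so $M$ is bounded.

We finish with a standard selection argument, used for instance in [8]. We have $G(z)\to0$ and, by Lemma 3.2, $Su\to0$. By (2), every weak cluster point of $z$ lies in $\Omega$. Since $z^*=\operatorname{Proj}_\Omega0$, this gives $\liminf\langle z^*,u\rangle\ge0$. Then (6) yields $\limsup\mathcal V_1\le0$, and therefore $\mathcal E_1\to0$. ∎

**Corollary 4.1.** *Under Assumptions 2.1 and 2.2, if $\alpha$ is admissible and $\kappa<4+2\theta r$, then $G(z(t))\to0$.*

*Proof.* If $r=0$, use Theorem 4.1. Otherwise use Theorem 3.1 with $\lambda<\eta/2$, noting that $\epsilon=e^{-\eta s+o(s)}$. ∎

**Theorem 4.2.** *Under Assumptions 2.1 and 2.2, let $\alpha$ be admissible and let $\mathcal X,\mathcal Y$ be finite-dimensional. If $\kappa<4+4\theta r$, or if $K=0$, then every trajectory converges to $z^*$, and $G(z(t))=o(\epsilon(t))$.*

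*Proof.* First, $\epsilon^2\mathcal E\to0$. If $\kappa<4+4\eta$, this follows from Theorem 4.1 when $\eta=0$, and from Theorem 3.1 with $\lambda<\eta$ otherwise. If $K=0$, then $G+\epsilon\|z\|^2/2+\|z'\|^2/(2B)$ is nonincreasing by (3) and (4), so $\mathcal E=O(1/\epsilon)$.

As $\epsilon$ decreases to zero, it follows that $\epsilon^2M\to0$. Hence $G\le\epsilon M=o(\sqrt M)$. Lemmas 2.2 and 3.2 now give
$$d:=z-\operatorname{Proj}_\Omega z=o(\sqrt M),\qquad \langle z^*,u\rangle\ge\langle z^*,d\rangle=o(M).\tag{7}$$

For $\delta\in(0,1)$, introduce the moving anchor $\zeta=(1-\delta)\operatorname{Proj}_\Omega z+\delta z^*\in\Omega$. The projection is monotone and nonexpansive. Thus $\zeta$ is locally Lipschitz, with $\langle\zeta',z'\rangle\ge0$ and $\|\zeta'\|\le\|z'\|$ almost everywhere. Put
$$\tilde u=z-\zeta=\delta u+(1-\delta)d,\qquad \tilde w=\tilde u+z'.$$
Define $\tilde{\mathcal E},\tilde{\mathcal V}$ by replacing $w$ with $\tilde w$ in $\mathcal E,\mathcal V$. Since $\|\tilde u\|\le\|u\|$, we have $\mathcal E\le C\tilde{\mathcal E}$.

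By (2), $S\tilde w=Sw$. Also $\tilde w'=w'-\zeta'$ and $\langle\nabla G,\tilde u\rangle\ge G$. The computation of Lemma 3.1 therefore gives, almost everywhere,
$$\tilde{\mathcal V}'\le-c_0G/\epsilon-\langle z,\tilde u\rangle-\mu\|z'\|^2+(\mu+1/q)\|z'\|\|\tilde u\|.$$
Since $1/q\le\mu/m_0$, the last term is at most $\frac\mu2\|z'\|^2+C_1\|\tilde u\|^2$, with $C_1$ independent of $\delta$. Fix $\delta\le1/(4C_1)$. By (7), for a small $c\in(0,\delta]$,
$$\tilde{\mathcal V}'\le-c_0\frac G\epsilon-\frac\delta2\|u\|^2-\frac\mu2\|z'\|^2-\delta\langle z^*,u\rangle+o(M)\le-c\tilde{\mathcal V}+o(M).$$
Integration gives $\tilde{\mathcal V}\le o(M)$, and (7) then gives $\mathcal E=o(M)$. By the definition of $M$, this forces $M$ to be bounded. Hence $\mathcal E\to0$. ∎

## 5 Examples of Divergence

### 5.1 A Realization Lemma

Let $\sigma(s)>0$ be smooth and tend to zero. Assume that $\sigma'/\sigma\to-\eta$ with $\eta\in[0,1]$, and that all derivatives of $\sigma'/\sigma$ are bounded. Fix $\lambda>0$ with $\gamma:=\lambda-\eta/2\ne0$, and put
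$$R=e^{\lambda s},\qquad W=\sqrt\sigma R,\qquad \Sigma=W(s)^2+W(\tau)^2,\qquad \Delta=\tau-s.$$
Thus $W'/W\to\gamma$. A smooth function is *of order* $X$ if it and each of its derivatives are $O(X)$. Complex Hilbert spaces are regarded as real ones. All estimates below are for sufficiently large $s$ and $\tau$.

**Definition 5.1.** Let $\mu_0\ge0$ be smooth and periodic, and let $\iota\in\{0,1\}$. Consider

- a curve $k$ of order $R$ in a Hilbert space $\mathcal H_1$;
- a curve $p$ of order $W$ in a Hilbert space $\mathcal H_2$, with a bounded skew operator $J$ on $\mathcal H_2$;
- real functions $\Phi,\Pi$ of order $W^2$.

Put
$$\xi_1=-\sigma(\mu_0k'+\iota k),\qquad \xi_2=-J(p+p'),\qquad \Gamma(s,\tau)=\langle\xi_1(s),k(\tau)\rangle+\langle\xi_2(s),p(\tau)\rangle.$$
These data form a *model* for $(\mu_0,\iota)$ if, for some $c,C>0$,
$$\Phi'+\Phi+\Pi=\langle\xi_1,k+k'\rangle,\qquad \Phi,\Pi\ge cW^2,\tag{M1}$$
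$$D_0(s,\tau):=\Phi(\tau)+\Pi(s)-\Gamma(s,\tau)\ge c\Sigma,\tag{M2}$$
$$\sigma(s)|\langle k^{(j)}(s),k(\tau)\rangle|\le C\Sigma\qquad(j=0,1,2).\tag{M3}$$

Here $\Phi$ and $\Pi$ stand for the values of a convex function and of its conjugate, and (M2) is a strict Fenchel inequality.

**Lemma 5.1.** *Given a model, there are $N\in\mathbb N$ and $\delta_0>0$ with the following property. Let $d_0,d_1,d_2$ be $C^1$ functions with $\limsup(|d_j|+|d_j'|)<\delta_0$. Then on $\mathcal H=\mathcal H_1\oplus\mathcal H_2\oplus\mathbb C^N$ there are a bounded skew operator $S_0$, a convex function $F\ge F(0)=0$ with Lipschitz gradient, and a curve $Z=(k,p,v)$ such that, for large $s$,*
$$\sigma\big[d_2Z''+(\mu_0+d_1)Z'+(\iota+d_0)Z\big]+\nabla F(Z)+S_0(Z+Z')=0\tag{8}$$
*and $F(Z)\ge cW^2$ for some $c>0$.*

*Proof.* **Step 1: the rotating coordinates.** Let $A(s)=\sqrt{D_0(s,s)}$. This function is of order $W$ and is bounded below by a positive multiple of $W$. Since $\gamma\neq0$, (M2) allows us to fix $T\ge1$ with
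$$A(s)A(\tau)\le\tfrac12D_0(s,\tau)\quad\text{for }|\Delta|\ge T.\tag{9}$$
For $N\ge2T$, define
$$V(s)=N^{-1/2}\big(e^{ijs/T}\big)_{j=N+1}^{2N},\qquad J_3=\operatorname{diag}(iT/j)_{j=N+1}^{2N},\qquad v=AV.$$
Then $J_3$ is skew, $\|J_3\|\le T/N$ and $J_3V'=-V$. Therefore
$$\xi_3:=-J_3(v+v')=v+\tilde\xi,\qquad \tilde\xi=-(A+A')J_3V.$$
With constants independent of $N$,
$$\|\tilde\xi\|\le CW/N,\qquad\|\tilde\xi'\|\le CW,\qquad\|v'\|\le CNW.\tag{10}$$

Let $\xi=(\xi_1,\xi_2,\xi_3)$. Skewness and the choice of $A$ give $\langle\xi,Z\rangle=\Phi+\Pi$ and $\langle\xi,Z+Z'\rangle=\langle\xi_1,k+k'\rangle$. By (M1), $\langle\xi,Z'\rangle=\Phi'$. The quantity
$$D(s,\tau):=\Phi(\tau)-\Phi(s)-\langle\xi(s),Z(\tau)-Z(s)\rangle$$
thus has the two representations
$$D=\int_s^\tau\langle\xi(\cdot)-\xi(s),Z'(\cdot)\rangle=D_0(s,\tau)-A(s)A(\tau)\Theta+O(\Sigma/N).\tag{11}$$
Here $\Theta=\langle V(s),V(\tau)\rangle$, and for $0<|\Delta|\le T$,
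$$|\Theta|\le\frac{|\sin(N\Delta/2T)|}{N|\sin(\Delta/2T)|}.\tag{12}$$

**Step 2: positivity of $D$.** We claim that, for large $N$,
$$D(s,\tau)\ge c\,\Sigma\min\{1,\Delta^2\}.\tag{13}$$
There are four ranges.

- Let $|\Delta|\le\pi T/(2N)$. In the integral in (11), the summand $v$ of $\xi_3$ contributes
$$\tfrac12\|v(\tau)-v(s)\|^2\ge\tfrac12A(s)A(\tau)\|V(\tau)-V(s)\|^2\ge cN^2\Delta^2\Sigma.$$
Estimating component by component and using (10), the terms $\xi_1,\xi_2,\tilde\xi$ contribute $O(N\Delta^2\Sigma)$.

- Let $\pi T/(2N)\le|\Delta|\le\Delta_0$, where $\Delta_0\le1$. Then (12) gives $|\Theta|\le\frac{2\sqrt2}{\pi}\cdot\frac{1/2}{\sin(1/2)}<0.95$. Both $D_0(s,\tau)$ and $A(s)A(\tau)$ equal $A(s)^2+O(|\Delta|\Sigma)$. Hence
$$D\ge A(s)^2/20-C(\Delta_0+1/N)\Sigma.$$
Fix $\Delta_0$ so small, independently of $N$, that this is at least $c\Sigma$ for large $N$.

- For $\Delta_0\le|\Delta|\le T$, (12) gives $\Theta=O(1/N)$, and (M2) applies.

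- For $|\Delta|\ge T$, use (9), $|\Theta|\le1$ and (M2).

This proves (13). We now fix $N$.

**Step 3: perturbation and interpolation.** Put $S_0=0\oplus J\oplus J_3$. Equation (8) prescribes the gradient $\hat\xi=\xi+\rho$ at $Z$, where
$$\rho_1=-\sigma(d_2k''+d_1k'+d_0k),$$
$$\rho_j=-\sigma\big(d_2Z_j''+(\mu_0+d_1)Z_j'+(\iota+d_0)Z_j\big)\qquad(j=2,3).$$
Take $\delta_0\le1$. For large $s$ we have $\sigma\le\delta_0$, and so
$$\|\rho_1\|+\|\rho_1'\|\le C\delta_0\sigma R,\qquad \|\rho_j\|+\|\rho_j'\|\le C\delta_0W\quad(j=2,3).$$
Together with (M3), this gives $|\langle\rho(s),Z(\tau)\rangle|\le C\delta_0\Sigma$ and $|\langle\rho,Z'\rangle|\le C\delta_0W^2$.

The function $\langle\rho,Z'\rangle$ has a primitive bounded by $C\delta_0W^2$: integrate from a large finite time if $\gamma>0$, and from $+\infty$ if $\gamma<0$. Add this primitive to $\Phi$ to obtain $\hat\Phi$, and define $\hat D$ like $D$, using $\hat\Phi$ and $\hat\xi$. The definition for $|\Delta|\ge1$, and the integral representation for $|\Delta|\le1$, give
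$$|\hat D-D|\le C\delta_0\Sigma\min\{1,\Delta^2\}.$$
For small $\delta_0$, (13) therefore holds for $\hat D$, and
$$\hat\Phi\ge cW^2,\qquad\langle\hat\xi,Z\rangle-\hat\Phi\ge cW^2.$$
Moreover $\|\hat\xi\|+\|\hat\xi'\|\le CW$, so $\|\hat\xi(s)-\hat\xi(\tau)\|^2\le C\Sigma\min\{1,\Delta^2\}$.

Thus the triples $(Z(s),\hat\xi(s),\hat\Phi(s))$, together with $(0,0,0)$, satisfy the hypothesis of Lemma 2.1 for a large $L$. That lemma supplies $F$. ∎

To turn (8) into (GTRD), take
$$\mathcal X=\mathcal Y=\mathcal H,\qquad f=g=F,\qquad K=-S_0,\qquad x=y=Z.\tag{14}$$
Then $K^*=-K=S_0$, so the two equations of (GTRD) coincide. The origin is a saddle point, and the gap equals $2F(Z)$.

Under Assumption 2.2, we define $\log\sigma$ as the convolution of $\log\epsilon$, in the variable $s$, with a smooth, even, compactly supported probability density. Since $\epsilon'/\epsilon\to-\eta$, this $\sigma$ has the properties required above. The ratio $E=\epsilon/\sigma$ satisfies $E\to1$ and $E'\to0$. If $\epsilon=t^{-r}$, then $\sigma=e^{-\eta s}$.

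**Corollary 5.1.** *Let Assumption 2.2 hold and $\alpha_0>1+1/\theta$. Suppose that a model for $(\mu_0,1)$ exists with this $\sigma$. For the admissible damping*
$$\alpha(t)=\frac{\alpha_0}t+\theta t\beta(t)\epsilon(t)\,\mu_0\Big(\frac{\log t}\theta\Big),\tag{15}$$
*there are a problem satisfying Assumption 2.1 with $0\in\Omega$ and a trajectory with $\|z\|\ge\|k\|$ and $G(z)\ge c\,\epsilon R^2$ for large $s$. The problem is finite-dimensional if the model is.*

*Proof.* Under (14), the system is (8) with
$$d_2=E/q,\qquad d_1=(E-1)\mu_0+\theta(\alpha_0-1)E/q,\qquad d_0=E-1.$$
These functions and their derivatives tend to zero. Apply Lemma 5.1, and extend the solution backward to $t_0$. ∎

### 5.2 Case $\kappa>4$

In (5), the damping supplies the most energy when $u'=-u/2$. Our curve follows this motion while the damping is on. It expands and turns while the damping is off.

**Lemma 5.2.** *Let $\sigma,\lambda$ be as in Section 5.1, let $\iota\in\{0,1\}$, and let $\kappa_0>4\iota(1+\lambda)$. There are a smooth periodic $\mu_0$ with range $[0,\kappa_0]$ and a model for $(\mu_0,\iota)$ with $\|k\|\ge R/2$. If $\lambda>\eta$, the model can be taken finite-dimensional.*

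*Proof.* **Step 1: the switching functions.** A bar denotes the mean of a 1-periodic function. Choose a smooth 1-periodic $\chi$ with range $[0,1]$ that vanishes on an interval and satisfies
$$P:=\kappa_0\bar\chi/4-\iota(1+\lambda)>0.$$
Choose a smooth 1-periodic $\psi\ge0$ with $\bar\psi=1$ and $\chi\psi=0$. Put
$$a=-\tfrac12+(\lambda+\tfrac12)\psi,\qquad \nu=\kappa_0\chi/2-\iota.$$
Then $\bar a=\lambda$, $\bar\nu>0$ and $\overline{\nu(1+a)}=P$. For a 1-periodic $\phi$ and $h>0$, write
$$\phi_h(s)=\phi(s/h),\qquad[\phi](s)=\int_0^s\phi_h=\bar\phi s+O(h).$$
In particular, $|[\psi](s)-s|\le h$. We take $\mu_0=\kappa_0\chi_h$.

**Step 2: the curves.** We will choose $T\ge2$, $\ell\le1$, $\omega\ge1/\ell$ and $h\le1/(4\omega)$, in this order. Until the verification of (M3), constants in $O(\cdot)$ do not depend on these parameters.

Let $\varphi$ be smooth and supported in $[-1,1]$, with $\sum_{j\in\mathbb Z}\varphi(\cdot-j)^2=1$. Define
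$$U(s)=e^{i\omega s}\sum_{j\in\mathbb Z}\varphi(2s/\ell-j)\,e_j.$$
If $\lambda\le\eta$, then $(e_j)$ is the standard basis of complex $\ell^2(\mathbb Z)$, and we set $T=+\infty$. If $\lambda>\eta$, then $T$ is finite and $(e_j)$ is the standard basis of $\mathbb C^n$, indexed modulo an integer $n\ge2(T+1)/\ell+2$. In both cases
$$\|U\|=1,\qquad \|U'-i\omega U\|\le C/\ell,\qquad \langle U(s),U(\tau)\rangle=0\ \text{ for }\ell\le|\Delta|\le T+1.$$
Set
$$k=e^{[a]}\,U([\psi]),\qquad p=W\,U([\nu]/\bar\nu),\qquad J=-i\bar\nu/\omega.$$
For fixed parameters, these curves have the required orders. Wherever $\chi_h\ne0$, we have $k'=-k/2$. Differentiation therefore gives
$$\xi_1=\sigma\nu_hk,\qquad \xi_2=-\nu_hp+O\big(W/(\ell\omega)\big).\tag{16}$$
Since $\|U'\|\le C\omega$, we also have
$$\|k\|=R(1+O(h)),\qquad\|k/R-U\|+\|p/W-U\|=O(h\omega).\tag{17}$$

**Step 3: condition (M1).** We have
$$\langle\xi_1,k+k'\rangle=\sigma\nu_h(1+a_h)\|k\|^2=\big(\nu_h(1+a_h)+O(h)\big)W^2.$$
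Let $\Pi=PW^2/2$, and let $\Phi$ solve the equation in (M1) with zero initial value. The function $\nu_h(1+a_h)-P$ has a primitive that is $O(h)$. Since $1+2\gamma>0$, variation of constants and integration by parts give
$$\Phi=\Big(\frac P{2(1+2\gamma)}+O(h)+o(1)\Big)W^2.$$
For small $h$, it follows that $\Phi,\Pi\ge c_1W^2$, where $c_1>0$ does not depend on the four parameters. The equation shows that $\Phi$ is of order $W^2$.

**Step 4: conditions (M2) and (M3).** For (M2), it suffices to obtain $|\Gamma|\le c_1\Sigma/2$. By (16),
$$\Gamma=\nu_h(s)\big(\sigma(s)\langle k(s),k(\tau)\rangle-\langle p(s),p(\tau)\rangle\big)+O\big(\Sigma/(\ell\omega)\big).$$
We estimate the expression in parentheses in three ranges.

- If $|\Delta|\le2\ell$, then $\sigma(s)R(s)R(\tau)=W(s)W(\tau)(1+O(\ell))$. By (17), the expression is $O((\ell+h\omega)\Sigma)$.

- If $2\ell\le|\Delta|\le T$, then $k(s)\perp k(\tau)$ and $U(s)\perp U(\tau)$, because $h\le\ell/4$. The expression is $O(h\omega\Sigma)$.

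- The range $|\Delta|>T$ occurs only if $\lambda>\eta$. Then $\sigma R$, $R$ and $W$ eventually have logarithmic derivatives at least $(\lambda-\eta)/2$. Treating $\tau>s$ and $\tau<s$ separately, we get
$$\sigma(s)R(s)R(\tau)+W(s)W(\tau)\le2e^{-(\lambda-\eta)T/2}\,\Sigma.$$

Taking $T$ large, $\ell$ small, $\omega$ large and $h$ small proves (M2) and $\|k\|\ge R/2$.

In the first and third ranges, (M3) follows from $\sigma(s)R(s)R(\tau)\le C\Sigma$. In a neighborhood of the second range, $\langle k(s),k(\tau)\rangle$ vanishes identically, and hence so do its derivatives in $s$. ∎

**Theorem 5.1.** *Let Assumption 2.2 hold. Let $\alpha_0>1+1/\theta$, $\kappa_0>4$ and $0<\lambda<\kappa_0/4-1$. There are a damping (15) with $\kappa=\kappa_0$, a problem satisfying Assumption 2.1 with $0\in\Omega$, and a trajectory such that, for large $t$,*
$$\|z(t)\|\ge c\,t^{\lambda/\theta},\qquad G(z(t))\ge c\,\epsilon(t)t^{2\lambda/\theta}.$$
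*If $\kappa_0>4+2\theta r$, they can be chosen so that $G(z(t))\to+\infty$. If $\kappa_0>4+4\theta r$, the problem can in addition be chosen finite-dimensional.*

*Proof.* Increase $\lambda$ within $(0,\kappa_0/4-1)$ so that $\lambda\ne\eta/2$. In the last two cases, arrange that $\lambda>\eta/2$ and $\lambda>\eta$, respectively. Apply Lemma 5.2 with $\iota=1$, and then Corollary 5.1. ∎

Together with Section 4, this proves the table in the introduction. It also shows that the exponents in Theorem 3.1 are optimal for $\kappa>4$.

**Remark 5.1.** These examples satisfy every hypothesis of [9, Corollary 4.1] except (K3), provided they are taken finite-dimensional. Their damping lies between $\alpha_0/t$ and $\alpha_0/t+\kappa_0\theta t\beta\epsilon$. Both of these have $\mu'\le0$, so both give convergence by Theorem 4.1.

For instance, let $\theta=1/2$, $\beta=1$ and $\epsilon=t^{-3/2}$. In finite dimensions, every continuous damping with
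$$4/t\le\alpha(t)\le4/t+A/\sqrt t$$
gives convergence if $A<7/2$. If $A>7/2$, one of these dampings sends a trajectory and its gap to infinity. By Theorem 4.2, this requires $K\ne0$.

### 5.3 Case $\Lambda>2$

**Theorem 5.2.** *Let $\theta>0$, $0<r<1/\theta$, $\epsilon=t^{-r}$, $\beta=t^b$ and $\Lambda_0>2$. If $b+2-r>0$ is sufficiently small, there is a smooth admissible damping with*
$$\alpha(t)+t\dot\alpha(t)\le\Lambda_0\,t\beta(t)\epsilon(t)\qquad(t\ge t_0)$$
*for which (GTRD) has an unbounded trajectory, on some infinite-dimensional problem satisfying Assumption 2.1 with $0\in\Omega$.*

*Proof.* Here $\sigma=e^{-\eta s}$ with $0<\eta<1$. Fix $\Lambda_1\in(2,\Lambda_0)$. For a large period $T$, put
$$\lambda=\frac{\log2}T<\frac\eta2,\qquad\delta=e^{-T},\qquad a=Te^{-\eta T}\le1.$$
We construct a model with $\iota=1$ and $p=0$.

**Step 1: a sawtooth damping.** Mollify $\Lambda_1(s-1)_+$ near $s=1$, independently of $T$. Multiply the result by a smooth nonincreasing cutoff that equals $1$ up to $T-1-\delta$ and $0$ from $T-1$ on. Extend this function from $[0,T]$ periodically, and call it $\mu_0$. Then $\mu_0\ge0$ is smooth and $\mu_0'\le\Lambda_1$.

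**Step 2: the curve.** Let $\vartheta$ be a smooth function with values in $[0,1]$, supported in $(2,T-1-\delta)$ and equal to $1$ on $[3,T-1-2\delta]$. Define a smooth $\varrho:[0,T]\to[0,1]$ as follows.

- On $[0,2]$, it is a fixed nondecreasing function, equal to $0$ near $0$ and to $1$ near $2$.
- On $[2,T-1]$, it solves $\varrho'=-\vartheta(1+a/\sigma)\varrho/\mu_0$, where the right-hand side is zero when $\vartheta=0$.
- On $[T-1,T-1+\delta]$, it decreases smoothly to $0$, and it vanishes afterwards.

The integral $\int_2^Ta/(\sigma(s)(s-1))\,ds$ is bounded independently of $T$, as one sees by splitting it at $T/2$. Hence
$$\varrho(T-1)\ge c\,T^{-1/\Lambda_1}.\tag{18}$$
The function $\zeta=\sigma(\mu_0\varrho'+\varrho)+a\varrho$ is nonnegative on $[0,2]$. On $[2,T]$ it equals $(1-\vartheta)(\sigma+a)\varrho$, which is also nonnegative.

In $\ell^2(\mathbb Z)$, put $k(s+jT)=2^j\varrho(s)e_j$ for $s\in[0,T]$. On $[0,T]$ we then have $\xi_1=(a\varrho-\zeta)e_0$.

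**Step 3: the energy balance.** Let $H=-\zeta(\varrho+\varrho')$ and $I(s)=\int_0^se^\tau H(\tau)\,d\tau$. We have $H\ge-C$ on $[0,3]$ and $H\ge-2$ on $[T-1-2\delta,T-1]$. On $[T-1,T-1+\delta]$ we have $H\ge-2-a\varrho\varrho'$. Elsewhere $H=0$.

By (18) and the choice of $\delta$, there are $c,C_2$ independent of $T$ such that
$$I\ge-C_2\ \text{ on }[0,T],\qquad I(T)\ge c\,e^{(1-\eta)T}T^{1-2/\Lambda_1}-C_2.$$
Since $\Lambda_1>2$, we can fix $T$ so large that
$$X:=\frac{I(T)-1}{4e^{(1-\eta)T}-1}>C_2+1.$$
Let $\Pi_1$ be the positive multiple of $W^2$ with $\int_0^Te^\tau\Pi_1\,d\tau=1$. On $[0,T]$, set
$$\Phi_1(s)=e^{-s}\Big(X+I(s)-\int_0^se^\tau\Pi_1\,d\tau\Big)>0,$$
$$\Phi=\tfrac a2\varrho^2+\Phi_1,\qquad\Pi=\tfrac a2\varrho^2+\Pi_1.$$
The equation in (M1) holds on $[0,T]$. The choice of $X$ gives $\Phi_1(T)=4e^{-\eta T}\Phi_1(0)$.

Extend these functions so that each is multiplied by $4e^{-\eta T}$ over a period, as are $W^2$ and $\langle\xi_1,k+k'\rangle$. Then $\Phi$ is continuous and solves a linear equation with smooth coefficients, so it is smooth. The ratios $\Phi_1/W^2$ and $\Pi_1/W^2$ are positive, continuous and periodic. This proves (M1).

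**Step 4: conclusion.** For $s,\tau\in[0,T]$,
$$D_0(s,\tau)=\Phi_1(\tau)+\Pi_1(s)+\tfrac a2\big(\varrho(s)-\varrho(\tau)\big)^2+\zeta(s)\varrho(\tau).$$
The same formula, rescaled, holds in every period. If $s$ and $\tau$ lie in different periods, then $\Gamma=0$. So $D_0\ge\Phi_1(\tau)+\Pi_1(s)$ in all cases, which gives (M2). The inner products in (M3) vanish for $|\Delta|>T$, so (M3) holds too.

Corollary 5.1 gives a trajectory with $\|z\|\ge2^j$ at $s=jT+2$ for large $j$. Finally,
$$\frac{\alpha+t\dot\alpha}{t\beta\epsilon}=\frac{m'}q=\mu_0'+\theta(b+2-r)\mu_0.$$
The function $\mu_0$ does not depend on $b$. For small $b+2-r>0$, this expression is at most $\Lambda_0$, and Assumption 2.2 holds. ∎

### 5.4 Case $\int_{t_0}^{+\infty}t\beta(t)\epsilon(t)\,dt<+\infty$

Under Assumption 2.2, a bounded $t\alpha(t)$ gives $\kappa=0$, so its oscillations are harmless. This fails for the faster decay of $\epsilon$ considered in [9, Theorem 3.1].

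**Theorem 5.3.** *Let $\beta=t^b$ with $0<b+2\le1/\theta$, and let $\epsilon=c_\epsilon t^{-r}$ with $c_\epsilon\ge0$ and $r>b+2$. Let $\alpha_0>1+1/\theta$ and $n>0$. There is a smooth damping $\alpha(t)\ge\alpha_0/t$, with $t\alpha(t)$ periodic in $\log t$, for which some finite-dimensional problem satisfying Assumption 2.1 has a trajectory with $G(z(t))\ge t^n$ for large $t$.*

*Proof.* In this proof take $\eta=\theta(b+2)$ and $\sigma=e^{-\eta s}=\theta^2/B$. Choose $\lambda>\eta$ with $2\lambda-\eta>n\theta$. Lemma 5.2, with $\iota=0$ and $\kappa_0=1$, gives a finite-dimensional model.

Let $\alpha=(\alpha_0+A\mu_0(s))/t$ for a constant $A>0$, and use (14) with $F$ and $S_0$ multiplied by $A/\theta$. Then (GTRD) becomes (8) with
$$d_2=\frac1{\theta A},\qquad d_1=\frac{\alpha_0-1}A,\qquad d_0=\frac q{\theta A}.$$
Here $q,q'\to0$, so Lemma 5.1 applies for large $A$. It gives $G\ge cW^2=c\,t^{(2\lambda-\eta)/\theta}$. ∎

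## 6 Conclusion

Adding friction can destabilize (GTRD), and the Tikhonov term protects against this up to a precise level. For admissible dampings under Assumption 2.2, the threshold for minimum-norm convergence is $\alpha\approx4\theta t\beta\epsilon$ in Hilbert spaces and $\alpha\approx4\theta(1+\theta r)t\beta\epsilon$ in finite dimensions. In Hilbert spaces, the threshold for a universal constant in (K3) is $2$.

We have not decided the cases of equality, or whether the constant $2$ is sharp in finite dimensions. The dimension in Theorem 5.1 depends on the parameters, so the threshold in a fixed dimension may be larger.
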